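# Sum and maximum costs in weakly synchronised, reversal-bounded tree rewriting: an $\mathbf F_{\omega^2}$-complete reachability problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hague and Lin model recursively parallel programs by weakly synchronised ground-tree rewrite systems with reversal-bounded counters, and show that reachability is NP-complete. Their counters add up the contributions of all threads. We ask what happens when a join may instead take the maximum, as is needed to measure parallel time. We equip their model with finitely many non-negative costs, each combined at each join by sum or by maximum, and tested by a Presburger formula at the end of the run. When the number of costs is part of the input, reachability is complete for the fast-growing class $\mathbf F_{\omega^2}$. It is therefore decidable, but strictly harder than Petri net reachability. Hardness holds with one control state and no shared counters. For a fixed number $k\ge1$ of costs, the problem lies in $\mathbf F_{\omega\cdot k}$. Allowing minimum as well makes it undecidable.

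## 1 Introduction

Reachability is undecidable for recursive threads with shared state, so verification relies on restricted classes of runs. Hague and Lin [1], building on [2], represent threads as the nodes of a tree, and bound both the changes of global state and the reversals of the shared counters. They reduce reachability to existential Presburger arithmetic. The reduction works because the effect of a run on a counter depends only on how often each rule is used.

Many quantities of a parallel program are not of this kind. Its *work* is the sum over the threads that meet at a join, but its *span*, or parallel time, is their maximum. The choice may also vary between joins. Time spent on a device adds up when the children share the device, and is a maximum when each child has its own. Both operations are standard reductions in fork/join languages [3]. It is thus natural to ask how hard reachability becomes when both are available.

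**Contributions.** We add such costs to the model of [1], keeping its two restrictions. Costs are non-negative and are inspected only at the end of a run. With the number of costs part of the input, we show that reachability is $\mathbf F_{\omega^2}$-complete. For comparison, Petri net reachability is complete for the smaller class $\mathbf F_\omega$ [6,8,9].

The two bounds have a common explanation. If a cost that uses maximum has a known bound, it can be stored in the nonterminals of a grammar. This removes one cost, but produces a much larger grammar. Our algorithm pays $\omega$ levels of the fast-growing hierarchy for each such removal. Our lower bound gains $\omega$ levels with each new group of costs.

**Related Work.** Sums and maxima express the inequalities $p\le ab$, whose conjunctions with linear constraints are decidable [12]. Qiu and Wang [11] decide a restricted logic of trees with sum and maximum measures through a small model property.

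Our upper bound is closest to the work of Guttenberg, Czerwiński and Lasota [5] on vector addition systems with nested zero tests [10]. We take from them the notion of a nice overapproximation, called a generic set below, and the recursion on its dimension. Our termination argument uses the cycle spaces of Leroux and Schmitz [6]. These works concern sequential runs, whereas our recursion may branch through a maximum. Branching vector addition systems [14] do branch, but combine children by addition only.

Triples $(K,y,Ky)$ and their amplifiers come from the lower bounds for Petri nets [7,8]. The new ingredients are tests that need no decrements, and a way to nest amplifiers to a computed depth using a fixed set of coordinates. Coverability for $\nu$-Petri nets is $\mathbf F_{\omega\cdot2}$-complete [13]. We know of no earlier verification problem that is complete for $\mathbf F_{\omega^2}$.

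## 2 Preliminaries

**Trees.** We use finite ranked trees, contexts, and bottom-up non-deterministic tree automata (NTAs).

Consider a vector that counts the rules of a regular tree grammar. Its *flow* at a nonterminal $A$ is the number of times $A$ is expanded minus the number of times it occurs as a child. A *circulation* has flow zero everywhere. A natural vector counts a derivation from $A$ iff its flow is $1$ at $A$ and $0$ elsewhere, and every rule it uses is reachable from $A$ through rules it uses [15]. We call this the *flow lemma*. It applies to contexts by treating the hole as a leaf rule.

**Semilinear Sets.** A *linear set* is $b+\mathbb NP$, for a base $b\in\mathbb N^m$ and a finite family $P$ of periods in $\mathbb N^m$. Its dimension is that of the span of $P$. Finite unions of linear sets are *semilinear*. They are exactly the Presburger-definable sets [16], and the conversions are primitive recursive. For a Presburger relation $\theta$, the set
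$$\theta(X_1,\dots,X_n)=\{v \mid (u_1,\dots,u_n,v)\in\theta\text{ for some }u_i\in X_i\}$$
is a *Presburger image* of $X_1,\dots,X_n$.

**Fast-Growing Complexity.** Following [4], let
$$F_0(x)=x+1,\qquad F_{\alpha+1}(x)=F_\alpha^{x+1}(x),$$
$$F_{\omega(i+1)}(x)=F_{\omega i+x+1}(x),\qquad F_{\omega^2}(x)=F_{\omega(x+1)}(x).$$
The class $\mathbf F_\alpha$ consists of the problems decidable in time $F_\alpha(p(n))$, where $p$ comes from a lower level of the hierarchy. Reductions may use the same functions $p$. The class $\mathbf F_{\omega^2}$ is insensitive to elementary overheads. Hence it is $\mathbf F_{\omega^2}$-hard to decide, given $K$ and a deterministic two-counter machine, whether the machine halts within $F_{\omega^2}(K)-K$ steps [4].

## 3 Formal Models

**Tree Rewriting with Counters.** We recall the model of [1], called rbGTRS. A configuration consists of a control state, a tree, and integer values for finitely many counters. A rule has a source and a target control state, two NTAs, a guard and an update. It replaces a subtree accepted by the first NTA with any tree accepted by the second. The guard is a Boolean combination of comparisons between counters and constants. The update adds a constant to each counter.

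In a run, the non-zero updates of each counter change sign at most $r$ times, for a given $r$. The system is *weakly synchronised* if the only cycles of its control graph are self-loops.

**Costs.** For a set $J$ of coordinates, $u\oplus_Jv$ takes the maximum on $J$ and the sum elsewhere. A system *with $k$ costs* gives every rule a cost in $\mathbb N^k$, and every tree symbol $a$ a set $J_a\subseteq\{1,\dots,k\}$.

The cost of a sequence of rewrites is defined recursively.

- The empty sequence costs $0$.
- If some step rewrites the whole tree, we add its cost to the costs of the parts before and after it.
- Otherwise the root keeps its symbol $a$. We project the sequence onto the children and combine their costs by $\oplus_{J_a}$.

For example, let every rule cost $(1,1)$ and let every $J_a$ be $\{2\}$. The cost of a run is then its work and its span.

> **Cost Reachability**
>
> **Instance:** a weakly synchronised rbGTRS with costs, control states $p_1,p_2$, NTAs $\mathcal T_1,\mathcal T_2$, and existential Presburger formulas $\varphi_1,\varphi_2$.
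>
> **Question:** is there a run from some $(p_1,t_1,\nu_1)$ to some $(p_2,t_2,\nu_2)$, of cost $v$, such that $\mathcal T_i$ accepts $t_i$ and $\varphi_1(\nu_1)\wedge\varphi_2(\nu_2,v)$ holds?

If every $J_a$ is empty, the costs are ordinary counters and this is the problem of [1].

**Theorem 1.** *Cost reachability for weakly synchronised rbGTRS is $\mathbf F_{\omega^2}$-complete when the number of costs is part of the input. Hardness holds with one control state and no counters. For each fixed number $k\ge1$ of costs, the problem is in $\mathbf F_{\omega\cdot k}$.*

**Sum–Max Grammars.** A *grammar* of dimension $d$ has rules $A\to u$, with $u\in\mathbb N^d$, and rules $A\to B\oplus_JC$. Longer expressions are abbreviations. A derivation evaluates to a vector, and $\mathrm{Val}(A)$ is the set of values of derivations from $A$. A coordinate is a *max-coordinate* if it belongs to some $J$, and is *additive* otherwise. The *grammar problem* asks whether $\mathrm{Val}(A)$ meets a given semilinear set.

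**Proposition 2.** *Cost reachability with $k$ costs reduces to the grammar problem with at most $k$ max-coordinates. The grammar problem reduces to cost reachability with one control state and no counters. Both reductions are primitive recursive.*

*Proof.* The first reduction begins as in [1]. Isolate the transitions of a run that change the control state, reverse a counter, or change how a counter compares with a constant in the guards. Their number has a computable bound. So we may split every run into $N$ segments, for a computable $N$, each of which is either a single transition or *steady*.

A steady segment may be empty. It uses only self-loops on one control state, with guards that hold at its start. It does not both increase and decrease any counter. Its first and last valuations compare equally with all the constants.

Let $z_{\tau,l}$ count the uses of rule $\tau$ in segment $l$. The valuations between segments are linear in $z$ and $\nu_1$. A Presburger formula can therefore state that each segment is steady or a single enabled transition, that the control states fit, that these valuations respect the reversal bound, and that $\varphi_1\wedge\varphi_2$ holds. Conversely, every segmented sequence of tree rewrites that satisfies the formula is a suitable run, since guards keep their truth values throughout a steady segment.

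It remains to generate the pairs (cost, $z$). For NTA states $p,q$ and $i\le j\le N$, the nonterminal $[p,q,i,j]$ describes rewrite sequences from a tree accepted in $p$ to one accepted in $q$, whose steps carry non-decreasing segment numbers in $[i,j]$. For NTA transitions $(p_1,\dots,p_n)\xrightarrow ap$ and $(q_1,\dots,q_n)\xrightarrow aq$, include
$$[p,q,i,j]\to[p_1,q_1,i,j]\oplus_{J_a}\dots\oplus_{J_a}[p_n,q_n,i,j],$$
with right side $0$ if $n=0$. For a rule $\tau$, final states $f,f'$ of its two NTAs, and $l\in[i,j]$, include
$$[p,q,i,j]\to[p,f,i,l]+u_{\tau,l}+[f',q,l,j].$$
Here $u_{\tau,l}$ holds the cost of $\tau$ and adds one to $z_{\tau,l}$. These rules follow the definition of cost. In the first rule, the sequences of the children can be merged in order of segment number.

For the second reduction, take the nonterminals as leaf symbols, with a further leaf $\bullet$ and binary symbols $f_J$ satisfying $J_{f_J}=J$. Translate $A\to u$ to the rewrite $A\to\bullet$ of cost $u$. Translate $A\to B\oplus_JC$ to the rewrites $A\to f_J(B,C)$ and $f_J(\bullet,\bullet)\to\bullet$, both of cost $0$. The costs of runs from $A$ to $\bullet$ form $\mathrm{Val}(A)$. ∎

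Theorem 1 now follows from Theorems 3 and 6.

## 4 Upper Bound

**Theorem 3.** *There is a primitive recursive function $e$ such that the grammar problem, on inputs of size $n$ with at most $k\ge1$ max-coordinates, is decidable in time $F_{\omega\cdot k}(e(n))$.*

The idea is to describe derivations by linear equations that ignore maxima. If all relevant quantities are unbounded, the equations have a solution that can be realised. If a max-coordinate is bounded, we use induction on $k$. If anything else is bounded, we reduce a dimension.

**Upward closure.** Let $U$ be the set of max-coordinates. Write $v\sqsupseteq u$ if $v\ge u$ with equality outside $U$. Define
$$\mathrm{Up}(A)=\{v\mid v\sqsupseteq u\text{ for some }u\in\mathrm{Val}(A)\}.$$

It suffices to solve the problem for $\mathrm{Up}(A)$. Indeed, give each $j\in U$ an additive shadow coordinate that follows only one child, chosen non-deterministically, at each maximum on $j$. The nonterminals record which shadows are following them. A shadow is at most the true value, and some choice attains it. Equating each coordinate with its shadow thus recovers $\mathrm{Val}(A)$.

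Let $\mathrm{Ctx}(A,B)$ contain $(u,v)$ if $v\sqsupseteq c[u]$ for a possibly empty context $c$ with root $A$ and hole $B$. On each coordinate a context acts as $x\mapsto\max(x+\alpha,\beta)$, with $\beta=0$ outside $U$. Consequently, for $(g,g')\in\mathrm{Ctx}(A,B)$ we have $g\le g'$, and every $u$ satisfies
$$(u,u')\in\mathrm{Ctx}(A,B),\qquad u'_j=\begin{cases}\max(u_j,g_j)+g'_j-g_j&j\in U,\\ u_j+g'_j-g_j&j\notin U.\end{cases}\tag{$*$}$$

**Covers.** A linear set $b+\mathbb NP$ is *generic for* $Y$ if, for every $x\in b+\mathbb ZP$ and every $w=\sum_{p\in P}n_pp$ with all integers $n_p\ge1$, we have $x+nw\in Y$ for all $n$ beyond some *threshold*. Such a set meets $Y$.

Let $X\subseteq Y$ and let $\Psi$ be semilinear. A *cover of $X$ within $\Psi$, relative to $Y$,* is a finite family of linear subsets of $\Psi$, generic for $Y$, whose union contains $X\cap\Psi$. A *cover procedure* computes a cover for any given $\Psi$, and computes thresholds on request. Each proof of genericity below yields its thresholds explicitly from those of the covers it uses.

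We shall cover $\mathrm{Up}(A)$ relative to itself. The cover is non-empty iff $\mathrm{Up}(A)$ meets $\Psi$.

**Lemma 4.**

1. *If $L$ is generic for $Y$, so is every linear $L'\subseteq L$ of the same dimension.*
2. *Cover procedures for $X_i$ relative to $Y_i$ yield one for $\theta(X_1,\dots,X_n)$ relative to $\theta(Y_1,\dots,Y_n)$. The same holds for finite unions.*
3. *Covers can be* normalised*: each base lies in $Y$ and has the form $b_0+n\sum P$, with $n\ge1$ and $b_0+\mathbb NP\subseteq\Psi$.*

*Proof.* (1) The periods of $L'$ lie in the lattice and in the cone generated by the periods $P$ of $L$. As the dimensions agree, a positive combination $w$ of them lies in the relative interior of that cone. So some multiple $cw$ is a positive integer combination of $P$. Apply genericity to $cw$ and the points $x+iw$, for $0\le i<c$.

(2) Unions are immediate. For $X_1\times\dots\times X_n$, assume $\Psi$ is linear and put $\delta(\Psi)=\sum_i\dim\pi_i\Psi$, where $\pi_i$ is the $i$th projection. Cover each $X_i$ within $\pi_i\Psi$. For each choice of members $L_i$, split $(L_1\times\dots\times L_n)\cap\Psi$ into linear sets $L'$.

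If $\delta(L')=\delta(\Psi)$, then each $\pi_iL'$ is generic by (1), so $L'$ is generic for the product. Otherwise recurse on $L'$. The recursion has depth at most $\delta(\Psi)$. For an image, add an unconstrained factor for $v$, cover the product within the tuples of $\theta$ having $v\in\Psi$, and project.

(3) Replace $L=b_0+\mathbb NP$ by $L'=L+n\sum P$, with $n\ge1$ beyond the threshold. Since $L$ is generic for $L'$, part (1) shows that the linear components of $L\setminus L'$ have smaller dimension. Recurse within them. ∎

**The oracle.** We build the cover procedure by induction on $k=|U|$. For $k=0$, the set $\mathrm{Up}(A)$ is effectively semilinear by Parikh's theorem, so the linear components of $\mathrm{Up}(A)\cap\Psi$ form a cover.

Fix a grammar with $k\ge1$. Given $j\in U$ and $M$, we can store the values of coordinate $j$ up to $M$ in the nonterminals, and delete that coordinate. By induction and Lemma 4, we can therefore cover $\mathrm{Up}(A)$ within any $\Psi\subseteq\{v_j\le M\}$. The same holds for $\mathrm{Ctx}(A,B)$. It is the set $\mathrm{Up}$ of a grammar for contexts, whose hole generates all pairs $(u,u)$ using $d$ further additive coordinates. We call these procedures *the oracle*.

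**Frames.** A *frame* consists of a set $Q$ of nonterminals, a set $R$ of binary rules over $Q$, and sets $X_A\subseteq\mathrm{Up}(A)$ and $X_{AB}\subseteq\mathrm{Ctx}(A,B)$ for $A,B\in Q$. These come with cover procedures relative to $\mathrm{Up}(A)$ and $\mathrm{Ctx}(A,B)$. A *tree* of the frame has nodes $(A,v)$ of three kinds:

- leaves, with $v\in X_A$;
- *steps*, with one child $(B,u)$ and $(u,v)\in X_{AB}$;
- binary nodes, obtained from their children by a rule of $R$.

Let $\mathrm{Tree}(A)$ be the set of root vectors of trees from $A$. Let $\mathrm{Path}(A,B)$ contain $(u,v)$ if a possibly empty sequence of steps leads from $(B,u)$ up to $(A,v)$.

We cover these sets relative to $\mathrm{Up}(A)$ and $\mathrm{Ctx}(A,B)$ *of the fixed grammar*. This allows all frames to share one oracle. For the frame containing all rules, with $X_{AA}=\{(u,v)\mid v\sqsupseteq u\}$, we have $\mathrm{Tree}(A)=\mathrm{Up}(A)$.

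Let $J_R$ be the union of the sets $J$ occurring in $R$. Each frame carries a subspace $Z\subseteq\mathbb Q^d$ containing the unit vectors of $J_R$, and vectors $o_A$, such that modulo $Z$:

- $v\equiv o_A$ for $v\in X_A$;
- $v-u\equiv o_A-o_B$ for $(u,v)\in X_{AB}$;
- $o_A\equiv o_B+o_C$ for each rule $A\to B\oplus_JC$ of $R$.

Then every node $(A,v)$ of a tree has $v\equiv o_A$. The choice $Z=\mathbb Q^d$ is always possible, and is our default. We use lexicographic induction on the *rank* $(|Q|,|R|,\dim Z)$. For paths we take $R=\emptyset$ and no leaves. Trees with $R=\emptyset$ reduce to paths by Lemma 4, so for trees we assume $R\ne\emptyset$.

We shall twice *cut* trees. Suppose we delete a descendant-closed set of non-root nodes $(B,v)$, where $v$ lies in a set $W_B\subseteq\mathrm{Up}(B)$ that we can cover. A binary node that loses one child becomes a step $(u,u\oplus_Jt)$, with $t\in W_C$. A node that loses all its children becomes a leaf. These new steps and leaves range over Presburger images of sets we can cover, so adding them gives a frame.

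**Preparing a frame.** Take normalised covers of the sets $X_{AB}$ within
$$\{(u,v)\mid u\le v,\ v-u\equiv o_A-o_B\}.$$
Let $\kappa$ bound all entries of their bases. Call a vector *high* if it is at least $\kappa$ on every coordinate of $U$, and *low* otherwise. Vectors grow towards the root. The oracle handles low root vectors.

A path from a low vector to a high one consists of a path with a low top, one step, and a path with a high bottom. By Lemma 4 and the oracle, we may assume that $\Psi$ forces the bottom to be high.

In a tree, cut off the low nodes, taking for $W_B$ the low vectors of $\mathrm{Up}(B)\cap(o_B+Z)$. Keep only high leaves. The space $Z$ and the vectors $o_A$ remain valid. Take normalised covers of the leaves within the high vectors of $o_A+Z$. Take normalised covers of the new steps within the displayed sets, relative to $\{(u,u\oplus_Jt)\mid t\in\mathrm{Up}(C)\}$.

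Call the members of all these covers *pieces*. An element of a piece is *real* if it lies in the set for which the piece is generic. All bases are real. The *effect* of a leaf $v$ is $v$, and that of a step $(u,v)$ is $v-u$. By normalisation, the effect of each period is non-negative and at most the effect of its base.

The pieces and the rules of $R$ form a regular tree grammar, whose derivations we call *shapes*. In the tree case, a nonterminal with no shape can be deleted, which lowers the rank.

Suppose that this grammar is not strongly connected. Then some proper non-empty $Q'\subset Q$ is closed under taking children. For trees, we cover the trees over $Q'$ by induction and cut them off, leaving a frame over $Q\setminus Q'$. A path lies in one part, or consists of a path in each part joined by one step. So induction applies in both cases, and we may assume strong connectivity.

Every rule and piece now occurs in a *loop*, that is, a shape context from $A$ to $A$. For a leaf piece, use the two children of a binary rule to reach the piece and the hole. Summing loops gives a circulation that is positive everywhere.

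**The linear system.** We may assume that $\Psi$ is linear. Introduce a natural unknown for each period of $\Psi$. These unknowns determine a *target* in $\Psi$, which is $v$ for trees and $(u,v)$ for paths. Introduce also a *count* for each rule of $R$, each piece, and each period of a piece. Period counts contribute nothing to flows. We require that:

- the counts have the flow of a tree from $A$, or of a path between $A$ and $B$;
- outside $J_R$, the total effect of the bases and periods equals $v$, or $v-u$ respectively.

Each tree or path with target in $\Psi$ gives a solution, once its leaves and steps are represented in pieces.

The solutions form finitely many sets $b+\mathbb NH$, where $H$ generates the natural solutions of the homogeneous system. If there are none, we output the empty cover. Call a quantity *bounded* if adding members of $H$ does not change it. There are three cases.

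*Case 1: some $v_j$ with $j\in U$ is bounded.* Compute its bound and call the oracle.

*Case 2: no such $v_j$ and no count is bounded.* Output the targets of the sets $b+\mathbb NH$.

**Lemma 5.** *In Case 2, these linear sets are generic.**Proof.* Let $x\in b+\mathbb ZH$, and let $w$ be a positive combination of $H$. We realise the target of $x+nw$ for all large $n$. We may add multiples of $w$ to $x$. By treating residues separately, we may also replace $w$ with a multiple.

Choose a loop that has every step piece on its spine, the branch leading to the hole. Subtracting its counts from a large multiple of $w$ leaves a positive circulation, which is a loop by the flow lemma. Compose the two loops. After rescaling $w$, we obtain a loop $E$ that has every step piece on its spine and has half the rule and piece counts of $w$.

Let $L=b_L+\mathbb NP_L$ be a piece. By genericity, after rescaling again and taking the corresponding power of $E$, the element $b_L+\sum_pw_pp$ is real. After shifting $x$, so is $b_L+\sum_px_pp$, and it stays real under further shifts. Fill $E$ in three ways:

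- $E_0$ uses only bases.
- $E_1$ uses $b_L+\sum_pw_pp$ at one occurrence of each piece $L$, and bases elsewhere. For a step piece, this occurrence is on the spine.
- $E_*$ is like $E_1$, with $x$ in place of $w$.

One copy of $E_0$ and one of $E_1$ together have exactly the counts $w$.

We evaluate filled shapes from the bottom up. Outside $J_R$, a step $(g,g')$ adds its effect. On $J_R$ it acts as in $(*)$. A step created by cutting off low nodes is always sound under this evaluation, because it comes from a rule of $R$ and so is additive outside $J_R$. By $(*)$, any other step is sound if its input is at least $g$ on $U\setminus J_R$. This holds for bases, since all inputs are high.

Let $\gamma$ bound the increase of any coordinate through $E_0$ or $E_1$, and choose $\ell$ with $2^\ell\ge4\gamma$. For each $j\in J_R$, there is a shape with root $A$ and two holes $A$ separated by a maximum on $j$. Nest $\ell$ full layers of each of these shapes and fill with bases. This gives a context $D$ with $q=2^{\ell|J_R|}$ holes. On each $j\in J_R$, its value is at most a constant plus $q2^{-\ell}$ times the largest value in a hole. If $J_R=\emptyset$, then $D$ is a single hole.

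Fix shapes $s_2,\dots,s_q$ from $A$. After shifting $x$, the flow lemma provides $s_1$ such that $E_*[D[s_1,\dots,s_q]]$, with each $s_i$ filled with bases, has counts $x$. For paths, $q=1$ and $s_1$ ends in the hole $B$, which receives the bottom vector of the target. Split $n$ as evenly as possible into $n_1+\dots+n_q$, and put
$$t_n=E_*\big[D[E_1^{n_1}E_0^{n_1}s_1,\ \dots,\ E_1^{n_q}E_0^{n_q}s_q]\big].$$
This has counts $x+nw$, so it attains the target outside $J_R$.

Let $j\in U\setminus J_R$. As $v_j$ is unbounded, either the bottom vector of the path grows on $j$, or $w$ has positive effect on $j$. In the latter case some base has positive effect on $j$, and hence so does $E_0$. Either way, the value of $E_0^{n_i}s_i$ on $j$ grows linearly with $n$. The steps other than bases lie above these subtrees and come from a fixed finite set. They are therefore sound for large $n$.

Finally, let $j\in J_R$. The value of $t_n$ on $j$ is at most $2^{-\ell}\cdot2\gamma n+O(1)\le n/2+O(1)$, while the target is at least $n$. Upward closure completes the proof. ∎

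*Case 3: some count is bounded.* Let $M$ bound the sum of the bounded counts. Call a node *rare* if it uses a bounded rule, piece or period. There are at most $M$ rare nodes.

Form a *restricted frame* as follows. Keep only the unbounded rules. Intersect the sets of leaves and steps with the union of their unbounded pieces, each stripped of its bounded periods. This frame admits every node that is not rare.

We claim that it has smaller rank. This is clear if $R$ shrinks. Otherwise, let $Z'$ be spanned by the unit vectors of $J_R$ and the effects of rational circulations supported on the unbounded counts. The congruences defining $Z$ hold on the pieces, so every circulation has its effect in $Z$. Hence $Z'\subseteq Z$.

Suppose $Z'=Z$. Take a circulation $y$ that is positive on every count. Some circulation $y'$ supported on the unbounded counts has the same effect outside $J_R$. For large $n$, the vector $y-y'+n\sum H$ is then a non-negative rational solution of the homogeneous system. It is positive on a bounded count, which is a contradiction. Thus $\dim Z'<\dim Z$.

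On vectors supported on the unbounded counts, the effect modulo $Z'$ vanishes whenever the flow does. It is therefore a linear function of the flow. The coefficients of that function provide new vectors $o_A$, and the claim follows.

A path with at most $M$ rare steps is a composition of those steps with at most $M+1$ restricted paths. Induction and Lemma 4 apply.

In a tree, mark the rare nodes and their least common ancestors. At most $2M$ nodes are marked. The remainder consists of restricted trees and connecting branches. Each node on a connecting branch is a step, or a binary node whose other child is a restricted tree. By induction and Lemma 4, we can cover both kinds as steps of a path frame. That frame has smaller rank, because it has no binary rules.

Now enumerate the arrangements of marked nodes. Each expresses the root vector through a Presburger image of sets that we can cover. Replacing those sets by the corresponding sets $\mathrm{Up}$ and $\mathrm{Ctx}$ gives a subset of $\mathrm{Up}(A)$. Lemma 4 therefore provides the required cover.

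**Running time.** Procedures are passed by finite descriptions, which count towards the input size. Give level $0$ to the oracle and to covers of semilinear sets. Give level $\ell+1$ to a construction above that calls only procedures of level at most $\ell$.

A procedure for one rank nests procedures for smaller ranks at most twice, by using the result of one in the frame of the other. It adds a constant number of further levels. There are polynomially many ranks. Hence the final level $\lambda$ is at most exponential in a polynomial of the grammar size. In particular, it does not depend on $\Psi$, $\kappa$ or $M$.

There are finitely many constructions. Each, including its threshold computation, is a fixed program with bounded loops. So there is an absolute constant $c$ such that, if its calls take time $F_\alpha$, it takes time $F_{\alpha+c}$.

By induction on $k$, and enlarging $c$ independently of $k$, the oracle takes time $F_{\omega(k-1)+c}$. The total time is at most
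$$F_{\omega(k-1)+c(\lambda+1)}(n)\le F_{\omega k}\big(n+c(\lambda+1)\big).$$
This proves Theorem 3. When $k$ is part of the input, we may assume $k\le e(n)$, and the time is at most $F_{\omega^2}(e(n))$. ∎

## 5 Lower Bound

**Theorem 6.** *The grammar problem is $\mathbf F_{\omega^2}$-hard.*

Maxima enforce local inequalities. If the two sides of a family of inequalities have equal sums, all of them are equalities. We shall compare such sums using exact multiplication by a number $K$, and use the resulting equalities to obtain exact multiplication by a much larger number.

**Definable sets.** Call a set *definable* if it is a Presburger image of some $\mathrm{Val}(A)$. Grammars can be placed on disjoint coordinates, so definable sets are closed under products, intersections and Presburger images.

**Lemma 7.** *If the leaves of a grammar range over definable sets, its value sets are definable.*

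*Proof.* Let a leaf range over $\theta(\mathrm{Val}(B))$. Add three groups of coordinates, each of the dimension of $B$, on which the old rules use addition. Replace the leaf by a node with two children.

The first child is a derivation from $B$, with value $t$, carried out in groups 1 and 3. The second generates a pair $(u,v)\in\theta$ by additive rules, which is possible since $\theta$ is semilinear. It puts $u$ in groups 2 and 3, and $v$ in the old coordinates. Combine the children by maximum on group 3 and by addition elsewhere.

At the root, the groups hold $\sum t$, $\sum u$ and $\sum\max(t,u)$, summed over all occurrences of the leaf. They agree iff $t=u$ at every occurrence. Impose this condition, using fresh groups for each leaf rule. ∎

The relation $p\le ab$ is definable: generate $a$ blocks of units, record their total size $p$, and require the largest to have size at most $b$.

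Call $(K,y,z)$ *valid* if $z=Ky$. For a valid triple, the definable condition
$$a\le y,\qquad p\le z,\qquad p\le Ka,\qquad z-p\le K(y-a)$$
holds iff $a\le y$ and $p=Ka$. We say that it *computes $Ka$ from the triple*.

**Meters.** Let $c$ be an additive coordinate and $\hat c$ a copy of it. A *meter* is an extra leaf that guesses a number $q$, contributes $0$ to $c$, and is attached to its sibling by taking the maximum with $q$ on $\hat c$. The difference $\hat c-c$ is non-negative and never decreases towards the root. Thus $\hat c=c$ at the root iff every meter's guess is at most the $c$-value of its sibling. We use meters for vectors coordinatewise.

A *filter* on a nonterminal is a Presburger condition on the additive coordinates. A derivation is *legal* if every subderivation satisfies the filter of its root, where there is one.

**Lemma 8.** *For a grammar with definable leaves and filters, there is a definable relation $D$ with the following properties.*

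1. *If $(K,y,z)$ is valid and $(K,y,z,v)\in D$, then $v$ is the value of a legal derivation.*
2. *If a legal derivation with value $v$ has at most $K+1$ filters on each branch, then $(K,y,Ky,v)\in D$ for all large $y$.*

*Proof.* Above each filtered node, attach a meter for the additive coordinates, whose guess $q$ satisfies the filter. For an original leaf $\ell$, let $c_\ell$ be its additive part and $d_\ell$ the number of filtered subderivations containing it. Let $\ell$ also guess a number $h_\ell$ and a vector $p_\ell\le h_\ell c_\ell$.

Add a coordinate to which $\ell$ contributes $h_\ell$, each new meter adds $1$, and all old rules apply maximum. Its value is $\max_\ell(h_\ell+d_\ell)$. Require this to be at most $K+1$, and impose the meter condition. Then
$$\sum q+\sum_\ell p_\ell\ \le\ \sum_\ell d_\ell c_\ell+\sum_\ell(K+1-d_\ell)c_\ell\ =\ (K+1)\sum_\ell c_\ell .$$
Accumulate the left side in fresh coordinates, compute the right side from the triple, and require equality. Every meter then reads the exact value of its sibling, which proves (1). For (2), take exact readings, $h_\ell=K+1-d_\ell$ and $p_\ell=h_\ell c_\ell$. The relation is definable by Lemma 7. ∎

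**Amplifiers.** Fix a deterministic two-counter machine. Let $\mathrm{next}:\mathbb N^3\to\mathbb N^3$ be its Presburger-definable step function, with halting configurations as fixed points. Put
$$\Phi_\alpha(K,\sigma)=\big(F_\alpha(K),\ \mathrm{next}^{F_\alpha(K)-K}(\sigma)\big).$$
Then $\Phi_{\alpha+1}(K,\sigma)=\Phi_\alpha^{K+1}(K,\sigma)$.

A *state* is a tuple $s=(K,y,z,\sigma)\in\mathbb N^6$. It is valid if its triple is, and we write $[s]=(K,\sigma)$. Write $s\searrow s^\circ$ if $[s]=[s^\circ]$ and $z^\circ$ is computed as $Ky^\circ$ from the triple of $s$. This relation preserves validity.

An *$\alpha$-amplifier* is a definable relation $\mathcal A$ on states such that:

- *(soundness)* if $s$ is valid and $(s,s')\in\mathcal A$, then $s'$ is valid and $[s']=\Phi_\alpha([s])$;
- *(completeness)* if $s'$ is valid and $[s']=\Phi_\alpha(K,\sigma)$, then $(s,s')\in\mathcal A$ for some valid $s$ with $[s]=(K,\sigma)$.

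The map $(K,y,z,\sigma)\mapsto(K+1,y,z+y,\mathrm{next}(\sigma))$ is a $0$-amplifier.

**Lemma 9.** *Let $\alpha$ be a finite multiple of $\omega$. From an $\alpha$-amplifier $\mathcal A$ one can construct an $(\alpha+\omega)$-amplifier in primitive recursive time.*

*Proof.* We generate the call tree of $\Phi_{\alpha+K+1}$. Filters connect each call to sums over its children. Meters connect consecutive children, and the input triple of their parent makes those meters exact.

*The encoding.* Each node $\nu$ of an ordered tree has a *record*. Each inner node also has a *pad* in $\mathbb N^2$, and each non-root node has a meter. A leaf $\nu$ is encoded by $N(\nu)=\mathrm{record}(\nu)$. A node with children $\nu_0,\dots,\nu_r$ is encoded by
$$L_{-1}=0,\qquad L_i=(L_{i-1}\oplus N(\nu_i))\oplus\mathrm{meter}(\nu_i),$$
$$N(\nu)=(L_r\oplus\mathrm{pad}(\nu))\oplus\mathrm{record}(\nu).$$
Operations are sums unless specified below. Nonterminals remember the parities of the depth and of $i$, and whether a node is the root, a first child or a last child.

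A record contains a level $m$, input and output states $s=(K,y,z,\sigma)$ and $s'$, numbers $a,n$, and vectors $c,t,p\in\mathbb N^{28}$ with $p\le n(c+t)$. The intended value of $n$ is the node's position among its siblings. The offset $a$ leaves room for the positions of its descendants.

A vector in $\mathbb N^{28}$ consists of two *channels*, each with a sent part and a received part in $\mathbb N^7$. A channel is *balanced* if its parts agree. The vector $c$ of the $i$th child is determined as follows:

- unless the child is last, it sends $(m,s')$ on channel $i\bmod2$;
- unless it is first, it receives $(m,s)$ on channel $(i-1)\bmod2$.

All other entries are zero, and the root has $c=0$. Records contribute $c$ to $28$ additive coordinates, which the meters read. For $i\ge1$, the guess $q_i$ of the $i$th meter must be balanced on channel $(i-1)\bmod2$. The field $t$ is intended to be the sum of $c$ over the proper descendants.

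A leaf record must satisfy $m=0$, $t=0$ and $(s,s')\in\mathcal A$. An inner record must have $m\ge1$, both channels of $t$ balanced, and $a^\circ:=a-K-1\ge0$. It also contains a state $s^\circ$ with $s\searrow s^\circ$.

Two further coordinates are called Off and Pos. To them, a record contributes $(a,a+n)$, a pad contributes its value, and a meter contributes $(0,1)$. On these coordinates, $N(\nu_i)$ and $\mathrm{record}(\nu)$ are attached by maximum, while pads and meters are added.

*The equations.* At every inner node we impose the following. A subscript $i$ refers to the $i$th child. Products with $K$ are fields of the node's record, computed from its input triple.
$$r=K,\qquad(m_0,s_0)=(m-1,s^\circ),\qquad s'_r=s',\tag{1}$$
$$\mathrm{pad}=(K+1,n),\tag{2}$$
$$\textstyle\sum_ia_i=(K+1)a^\circ,\qquad2\sum_in_i=(K+1)K,\tag{3}$$
$$\textstyle\sum_i(c_i+t_i)=t,\qquad\sum_i(q_i+p_i)=(K+1)t.\tag{4}$$

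Each side is a sum of contributions from the node's record and pad and from its children's records and meters. For each scalar equation, accumulate the two sides in a pair of additive coordinates. Use one pair for nodes at even depth and another for nodes at odd depth. At an inner $N(\nu)$, place a filter requiring equality in the pairs for the parity of $\nu$.

There these pairs contain both complete sides of the equations of $\nu$ and of its descendants of the same parity, and nothing else. By induction on height, all filters hold iff all equations hold.

Copy the root record to further additive coordinates. The new amplifier relates $s_{\rm in}$ to $s_{\rm out}$ if the relation of Lemma 8, applied with the triple of $s_{\rm in}$, admits a value satisfying:

- the meter condition;
- $m=K+1$, $s_{\rm in}\searrow s$ and $s'=s_{\rm out}$ at the root;
- $\mathrm{Off}\le a$ and $\mathrm{Pos}\le a+n$ at the root.

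*Soundness.* Let $s_{\rm in}$ be valid. By Lemma 8 all the equations hold, with the products as stored in the records. The first part of (4) involves no product. It shows that $T_i:=c_i+t_i$ is the true total of $c$ in $N(\nu_i)$.

Call $\nu$ *good* if its input is valid and $N(\nu)$ has $\mathrm{Off}\le a$ and $\mathrm{Pos}\le a+n$. The root is good. We prove by induction on height that a good node has a valid output with $[s']=\Phi_{\alpha+m}([s])$. For leaves, this is the soundness of $\mathcal A$.

At a good inner node the stored products are correct. By (2), $L_K$ has $\mathrm{Off}\le a^\circ$ and $\mathrm{Pos}\le a^\circ+K+1$. Within $L_K$, exactly $K+1-i$ meters are attached above $N(\nu_i)$. Thus
$$a_i\le\mathrm{Off}(N(\nu_i))\le a^\circ,\qquad a_i+n_i\le\mathrm{Pos}(N(\nu_i))\le a^\circ+i .$$
The first part of (3) forces $a_i=a^\circ$. Hence $n_i\le i$, and the second part forces $n_i=i$. Every child therefore satisfies the two inequalities required of a good node.

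We now have $p_i\le iT_i$ and $q_i\le T_0+\dots+T_i$. Therefore
$$\sum_i(q_i+p_i)\le\sum_i(K+1-i)T_i+\sum_iiT_i=(K+1)t.$$
By (4), every $q_i$ is exact. Each $t_i$ is balanced. So the balance conditions on $q_1,q_2,\dots$ give, in turn,
$$(m_{i-1},s'_{i-1})=(m_i,s_i).$$

By (1), the first child has a valid input and level $m-1$. Applying the induction hypothesis from left to right shows that every child is good, that $s'$ is valid, and that
$$[s']=\Phi_{\alpha+m-1}^{K+1}([s])=\Phi_{\alpha+m}([s]).$$
At the root this gives $[s_{\rm out}]=\Phi_{\alpha+\omega}([s_{\rm in}])$.

*Completeness.* Take the true call tree. It fixes $m$, $[s]$ and $[s']$ at every node. Set $n_i=i$ and $a_i=a-K-1$, starting at the root with $n=0$ and $a$ large enough to keep all offsets non-negative. None of these choices depends on the components $y$.

Fill in the rest recursively, starting from the prescribed valid output of a node. At a leaf, use the completeness of $\mathcal A$. At an inner node, treat the children from right to left, using the input of each as the output of the previous one. This determines $s^\circ$ and the vector $t$, which is balanced. Only then choose the node's input $y$, at least as large as $y^\circ$, $a^\circ$, $K$ and the entries of $t$. Set $z=Ky$.

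Take exact meters, $p=n(c+t)$, and pads as in (2). All equations hold. By induction, $N(\nu)$ has $\mathrm{Off}=a$ and $\mathrm{Pos}=a+n$. Each branch has at most $K+1$ filters, where $K$ belongs to the root. Lemma 8 therefore applies to a valid $s_{\rm in}$ with sufficiently large $y$. ∎

*Proof of Theorem 6.* Given the machine and $K$, apply Lemma 9 exactly $K+1$ times to obtain an $\omega(K+1)$-amplifier. Ask whether it relates some state $(K,y,Ky,\sigma_0)$, where $\sigma_0$ is the initial configuration, to a state with a halting configuration. As $K$ is a constant of the instance, this is a Presburger condition. By soundness and completeness, it is satisfiable iff the machine halts within $F_{\omega^2}(K)-K$ steps. The construction is primitive recursive. ∎

## 6 Extensions and Future Work

Sum and maximum cannot be supplemented with minimum.

**Proposition 10.** *If joins may combine costs by sum, maximum or minimum, cost reachability is undecidable, even with one control state and no counters.*

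*Proof.* Generate $a\ge1$ blocks of units. Record their number, their total size $p$, and their largest and smallest sizes. Equating the last two with $b$ defines $p=ab$. Products and Presburger images then express every Diophantine system over the positive integers, and solvability of these is undecidable [17]. The second reduction of Proposition 2 applies unchanged. ∎

Our lower bound uses a growing number of costs, and lets different joins treat a cost differently. We do not claim that the bound $\mathbf F_{\omega\cdot k}$ is tight for fixed $k$. In particular, Theorem 3 places reachability with constraints on work and span in $\mathbf F_\omega$, and we leave its exact complexity open.

## References

1. M. Hague, A. W. Lin. Decidable models of integer-manipulating programs with recursive parallelism. RP 2016. arXiv:1605.06868.
2. A. W. Lin. Weakly-synchronized ground tree rewriting. MFCS 2012.
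3. M. Frigo, P. Halpern, C. E. Leiserson, S. Lewin-Berlin. Reducers and other Cilk++ hyperobjects. SPAA 2009.
4. S. Schmitz. Complexity hierarchies beyond Elementary. ACM Trans. Comput. Theory 8(1), 2016.
5. R. Guttenberg, W. Czerwiński, S. Lasota. Reachability and related problems in vector addition systems with nested zero tests. LICS 2025. arXiv:2502.07660.
6. J. Leroux, S. Schmitz. Reachability in vector addition systems is primitive-recursive in fixed dimension. LICS 2019.
7. W. Czerwiński, S. Lasota, R. Lazić, J. Leroux, F. Mazowiecki. The reachability problem for Petri nets is not elementary. STOC 2019.
8. W. Czerwiński, Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. FOCS 2021.
9. J. Leroux. The reachability problem for Petri nets is not primitive recursive. FOCS 2021.
10. K. Reinhardt. Reachability in Petri nets with inhibitor arcs. ENTCS 223, 2008.
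11. X. Qiu, Y. Wang. A decidable logic for tree data-structures with measurements. VMCAI 2019.
12. R. Givan, D. McAllester, C. Witty, D. Kozen. Tarskian set constraints. Inf. Comput. 174(2), 2002.
13. R. Lazić, S. Schmitz. The complexity of coverability in ν-Petri nets. LICS 2016.
14. C. Bizière, J. Leroux, G. Sutre. Bridging the gap between plain VASS and branching VASS. FoSSaCS 2026. arXiv:2609.15869.
15. J. Esparza. Petri nets, commutative context-free grammars, and basic parallel processes. Fundam. Inform. 31(1), 1997.
16. S. Ginsburg, E. H. Spanier. Semigroups, Presburger formulas, and languages. Pacific J. Math. 16(2), 1966.
17. Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
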